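\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx,array}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\OO}{\operatorname{O}}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lcm}{\operatorname{lcm}}
\newcommand{\MSet}[1]{\left\{\!\left\{#1\right\}\!\right\}}

\setlist{leftmargin=*}
\title{Gauge-Equivariant Message Passing on Sheaves:\\Linear, Quadratic, and Exponential Depth}
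\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The matrices and features of a cellular sheaf depend on a choice of frame in every stalk. A gauge-equivariant network respects changes of these frames in every layer. We characterize what such networks distinguish and determine the worst-case depth they need. On complexes of bounded dimension with $n$ cells, stalk dimension at most $d$, and tensor features of fixed maximum order $r$, this depth is $\Theta(n)$ if $d=1$, is $2^{\Theta(nd)}$ if $d\geq6$ and $r\geq3$, and is $\Theta(n^2d^2)$ in all other cases. In particular, vector features give a quadratic law, attained already by planar rotations on graphs of bounded degree. Networks with unconstrained hidden states compute the same invariant functions in $2n$ rounds. Local equivariance therefore has a quadratic or exponential cost in depth, which neither unlimited width nor four-channel messages can remove. The delay comes from finite stalk symmetries that disappear one prime factor at a time. The matching upper bounds control the orders of these symmetries.
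\end{abstract}

\section{Introduction}

Sheaf neural networks give each cell of a graph or complex its own vector space and compare neighboring data through linear maps \cite{hansen2020,bodnar2022}. To store such a sheaf, one chooses an orthonormal frame in each space. The choice carries no information about the sheaf. It is therefore natural to ask that hidden states transform with the frames, as they do in gauge-equivariant networks on manifolds, meshes, and lattices \cite{cohen2019,dehaan2021,rayat2026}.

Baris \cite{baris2026} asked what local message passing on sheaves can distinguish, and at what depth. That work treats restriction matrices as labels of the Hasse graph and proves a sharp factor-two comparison between cover-only and four-channel updates. It also notes that the linear Hodge computation is equivariant, whereas nonlinear layers need not be. With matrices as labels, refinement stabilizes in linearly many rounds, but it can separate two coordinate descriptions of the same sheaf. We answer the question for networks that respect the choice of frames.

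The usual linear bound counts color classes, since $n$ cells can be split at most $n-1$ times. An equivariant state has a second attribute, namely the group of stalk isometries that fix it. This group can shrink while all color classes remain unchanged. Even $\SO(2)$ contains arbitrarily long chains of finite subgroups, so counting dimensions does not restore the bound.

Our main result determines the worst-case distinguishing depth for every stalk dimension $d$ and feature order $r$:
\[
 \Theta(n)\ \ \text{if }d=1,\qquad
 2^{\Theta(nd)}\ \ \text{if }d\geq6\text{ and }r\geq3,\qquad
 \Theta(n^2d^2)\ \ \text{otherwise}.
\]
The bounds are uniform in $n$ and $d$. For $d\geq2$, the extremal pairs live on connected graphs of degree at most eight and differ in a single restriction map. In the exponential case, all entries are integers and all cells have distinct labels.

We then compare equivariant and unconstrained computation. An unconstrained network can collect raw coordinates for $2n$ rounds and remove the dependence on frames at the end. Requiring equivariance of the intermediate states can thus raise the depth of one invariant function from linear to quadratic or exponential. These lower bounds allow arbitrary state spaces and update functions. They far exceed the diameter, so they cannot come from a light-cone argument.

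\section{Related Work}

\paragraph{Color refinement and its depth.}
Injective aggregation connects message passing with color refinement on graphs \cite{xu2019} and on simplicial complexes \cite{bodnar2021}. Norris's theorem gives the linear depth bound in terms of universal covers \cite{norris1995}, and Krebs and Verbitsky show that about $2n$ rounds can be needed to compare vertices of two $n$-vertex graphs \cite{krebs2015}. D\"oring and Neuen recently proved a linear bound for two-dimensional refinement as well \cite{doring2026}. We use the communication model of Baris \cite{baris2026}, whose three-arm trees supply our lower bound for $d=1$.

\paragraph{Equivariant networks.}
The closest expressivity result is the geometric Weisfeiler--Leman test of Joshi et al.\ \cite{joshi2023}, in which one rotation acts on the whole input. Our refinement and Proposition~\ref{prop:power} adapt their approach to independent changes of frame. Maruyama proves universality at diameter depth for a finite group acting on a fixed poset, using source-indexed states \cite{maruyama2026}. Chen et al.\ show that layerwise equivariance can increase the size of two-layer ReLU networks \cite{chen2025}. We are not aware of an earlier superlinear depth lower bound for equivariant one-hop message passing with unrestricted states, or of a quantitative stabilization bound under a continuous gauge group. Table~\ref{tab:prior} summarizes the comparison.

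\begin{table}[ht]
\centering\footnotesize
\begin{tabularx}{\textwidth}{@{}p{0.22\textwidth}XX@{}}
\toprule
Result & Treatment of coordinates & Guarantee relevant here\\
\midrule
Norris \cite{norris1995} & Fixed labels. & Linear stabilization depth.\\
Joshi et al.\ \cite{joshi2023} & One global orthogonal transformation. & Characterization of distinguishing power.\\
Maruyama \cite{maruyama2026} & A finite group of poset automorphisms. & Universality at diameter depth with pair states.\\
Baris \cite{baris2026} & Restriction matrices exposed as labels. & Sharp factor two between two update rules.\\
This paper & An independent orthogonal transformation at each cell. & Matching linear, quadratic, and exponential depth bounds.\\
\bottomrule
\end{tabularx}
\caption{Symmetry assumptions and guarantees in the closest results.}
\label{tab:prior}
\end{table}

\paragraph{Groupoids and subgroup chains.}
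Groupoids of local isomorphisms and their isotropy groups appear in the extensions of Leighton's covering theorem by Shepherd, Gardam, and Woodhouse \cite{shepherd2019}. Bounding refinement by chains of semisimple matrix algebras is an idea of Lichter, Ponomarenko, and Schweitzer \cite{lichter2019}. We use such chains, and the subgroup-length theorem of Burness, Liebeck, and Shalev \cite{burness2018}, to control continuous symmetries. The remaining finite symmetries require a separate argument.

\section{Background and Mathematical Framework}

\subsection{Sheaves, frames, and local communication}

An \emph{input} is a cellular sheaf $\F$ on a finite simplicial complex, with Euclidean stalks $\F(p)$ and restriction maps $R_{pq}:\F(p)\to\F(q)$ from faces to cofaces. Each cell has a label $\lambda(p)$, which includes its rank, and a finite list $x_p$ of features in tensor powers $\F(p)^{\otimes j}$ with $1\leq j\leq r$. The usual setting of vector channels is $r=1$. Compared inputs use the same list format, and unspecified features are zero.

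Write $p\sim q$ for adjacency in the Hasse graph, and define
\[
 A_{qp}:\F(p)\to\F(q),\qquad
 A_{qp}=\begin{cases}R_{pq}&\text{if }p\lessdot q,\\ R_{qp}^*&\text{if }q\lessdot p.\end{cases}
\]
Our upper bounds do not use the composition law, so incidence signs may be absorbed into these maps.

Orthonormal frames identify $\F(p)$ with $\R^{d_p}$. A \emph{gauge transformation} is a family $g_p\in\OO(d_p)$. It replaces $x_p$ by $g_px_p$, using the tensor action, and replaces $A_{qp}$ by $g_qA_{qp}g_p^{-1}$.

\begin{definition}[Unconstrained and equivariant networks]
\label{def:network}
A network starts from states $s_p^0$ that are a function of $(\lambda(p),d_p,x_p)$ and applies synchronous updates
\[
 s_p^{t+1}=U_t\left(s_p^t,\MSet{(s_q^t,A_{qp}):q\sim p}\right),
\]
where $\MSet{\cdot}$ denotes a multiset. A readout is a function of the multiset of final states. The network is \emph{equivariant} if its state spaces carry actions of the groups $\OO(d_p)$, every gauge transformation replaces $s_p^t$ by $g_ps_p^t$ at every round, and the value of the readout is unchanged.
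\end{definition}

No continuity or width restriction is imposed. Target-aware messages are included, since $U_t$ sees the target state together with every incoming record.

\subsection{Refinement up to gauge}

We record all isometries under which two cells still look alike.

\begin{definition}[Gauge refinement]
\label{def:refinement}
Let $\G_0(p,p')$ be the set of bijective linear isometries $g:\F(p)\to\F(p')$ with $gx_p=x_{p'}$ if $\lambda(p)=\lambda(p')$, and let it be empty otherwise. A map $g\in\G_t(p,p')$ belongs to $\G_{t+1}(p,p')$ if there are a bijection $\pi$ from the neighbors of $p$ to those of $p'$ and maps $h_q\in\G_t(q,\pi q)$ such that
\begin{equation}
\label{eq:compatible}
 h_qA_{qp}=A_{\pi q,p'}\,g\qquad(q\sim p).
\end{equation}
\end{definition}

By induction, these sets are compact, contain the identities, and are closed under composition and inversion. Thus $H_t(p)=\G_t(p,p)$ is a compact group, and $\G_t(p,p')\ne\emptyset$ is an equivalence relation. Its classes are the \emph{colors} at round $t$. Since $g$ and $h_q$ are isometries, taking adjoints shows that \eqref{eq:compatible} is equivalent to the same condition read from $q$.

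The refinement is \emph{stable by round $T$} if $\G_{T+1}=\G_T$. It is then constant, and we write $\G_\infty$ and $H_\infty$ for its values. Two inputs are refined on their disjoint union. They are \emph{distinguished at round $t$} if their color histograms differ.

\section{Results and Analysis}

\subsection{Distinguishing power and worst-case depth}

We first confirm that gauge refinement describes the network class exactly.

\begin{proposition}[Exact distinguishing power]
\label{prop:power}
In every equivariant network, $g\in\G_t(p,p')$ implies $s_{p'}^t=gs_p^t$. For bounded degree and stalk dimension, finitely many labels, and a fixed feature format, one equivariant network with polynomial messages and sum aggregation also satisfies the converse. Consequently, some equivariant network of depth $t$ separates two inputs if and only if they are distinguished at round $t$.
\end{proposition}

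Fix $k,r\geq1$. Consider inputs with at most $n$ cells, complex dimension at most $k$, stalk dimension at most $d$, and feature order at most $r$. Let $D_{k,r}(n,d)$ be the largest first distinguishing round among pairs that are eventually distinguished.

\begin{theorem}[Depth trichotomy]
\label{thm:main}
There is an absolute constant $n_0$ such that, for all $n\geq n_0$ and $d\geq1$,
\[
 D_{k,r}(n,d)=
 \begin{cases}
  \Theta(n)&\text{if }d=1,\\
  2^{\Theta(nd)}&\text{if }d\geq6\text{ and }r\geq3,\\
  \Theta(n^2d^2)&\text{otherwise}.
 \end{cases}
\]
The implied constants depend only on $k$ and $r$.
\end{theorem}

The next two subsections state the upper and lower bounds. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Stabilization of the stalk symmetries}

\begin{theorem}[Stabilization]
\label{thm:upper}
On an input with $n$ cells, $m$ cover relations, stalk dimension at most $d$, and feature order at most $r$, gauge refinement is stable by round
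\begin{enumerate}[label=\textup{(\alph*)}]
\item $(12m+5)nd^2$ if $r\leq2$;
\item $O_r(n(n+m))$ if $d\leq5$;
\item $2^{O_r(nd)}$ in every case.
\end{enumerate}
\end{theorem}

A symmetry of a stalk may permute the neighboring cells, but a suitable power fixes each of them. We compare refinement with a simpler process that never permutes neighbors. After $O(nd)$ steps, that process finds groups $N(p)$ which survive forever, and an integer $L$ such that every remaining symmetry has its $L$th power in $N(p)$. The index of $N(p)$ is then at most $L^dd!$, and each later change at $p$ at least halves it.

The three bounds come from the size of $L$. For vector and matrix features, $\log L=O(md)$. Higher-order features impose nonlinear equations, which can make $\log L$ exponential. This does not happen in dimension at most five, where a maximal torus has rank at most two.

\subsection{Sharpness of the quadratic and exponential bounds}

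\begin{theorem}[Connected object-level sharpness]
\label{thm:lower}
In each case below, there are two inputs on the same connected labeled graph of degree at most eight, differing in one restriction map, which are not distinguished at round $T$ but are distinguished later.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $J=3\ell+1$ with $\ell\geq1$: at most $76J+3$ cells, stalks $\R^2$, restriction maps in $\SO(2)$, vector features, and $T=J\ell$.
\item For $w,b\geq1$: at most $86b+25$ cells, stalk dimension at most $4w+4$, vector features, and $T=(wb)^2-1$.
\item For $w,b\geq1$: at most $42b+59$ cells, stalk dimension at most $6w$, features of order at most three, and $T=2^{wb}-1$. All entries are integers, and the cells of the graph have distinct labels.
\end{enumerate}
\end{theorem}

Each construction creates a large cyclic symmetry and destroys it slowly. In (a), the two ends of a path accept different chains of cyclic groups, and they take turns shrinking the group carried by the path. In (b), a feedback path repeatedly replaces a cyclic $2$-group by its subgroup of squares. Reusing cells in different stalk coordinates multiplies both the number of replacements and the duration of each by $w$. In (c), a cubic tensor imposes the relation $z\mapsto z^2$. Three complex coordinates suffice to compose a relation with itself, which produces a group of doubly exponential order.

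In (c), the color partition of the pair is unchanged through round $T$ and splits afterwards. A repeated partition is therefore not a valid stopping rule for gauge refinement.

\subsection{The depth cost of equivariance}

A \emph{four-channel} update may also read the multiset of records $(s_q^t,s_u^t,A_{up},A_{qu})$ over paths $p\sim u\sim q$ for which $q\ne p$ has the rank of $p$. Equivariance has the same meaning as before.

\begin{corollary}[Depth separation]
\label{cor:cost}
On inputs with at most $n$ cells, the final states of any network in Definition~\ref{def:network} are reproduced by an unconstrained network of depth $2n$. In particular, some gauge-invariant Boolean function on such inputs has unconstrained depth at most $2n$ and minimum equivariant depth $D_{k,r}(n,d)$. An equivariant four-channel network needs more than $\lfloor T/2\rfloor$ layers to separate a pair from Theorem~\ref{thm:lower}.
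\end{corollary}

\section{Discussion}

An unconstrained network can forward a description of its neighborhood in arbitrary coordinates. An equivariant state cannot select among frames that its neighborhood has not yet distinguished. The same cells may then have to be traversed many times, each pass removing a little of the ambiguity. Appendix~\ref{app:linear} shows that the effect is absent for constant sheaves, where a change of frame propagates as one global rotation.

The bounds concern exact, worst-case distinction. The quadratic examples use roots of unity of exponentially large order, and the separating networks of Proposition~\ref{prop:power} can be very wide. The simulation in Corollary~\ref{cor:cost} does not charge for local computation. Architectures that apply coordinatewise activations to stalk vectors are generally not equivariant and belong to the unconstrained class. We make no claim about training or typical data.

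Natural next questions are the depth needed for separation with a prescribed margin, the tradeoff between depth and hidden tensor order, and general linear changes of basis without stalk metrics.

\appendix

\section{Technical Setup and Proofs}
\label{app:proofs}

\subsection{Proof of the network characterization}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
If $g\in\G_0(p,p')$, applying $g$ at $p$ makes its initial data equal to those of $p'$, so $gs_p^0=s_{p'}^0$. For $g\in\G_{t+1}(p,p')$, apply $g$ at $p$ and $h_q$ at each neighbor $q$. By induction and \eqref{eq:compatible}, the arguments of $U_t$ at $p$ in the transformed input equal those at $p'$ in the original input. Hence $gs_p^{t+1}=s_{p'}^{t+1}$.

For the converse, start with the features and one-hot encodings of the label and dimension. Suppose that the current states at $b$-dimensional stalks lie in a finite-dimensional representation $\Sigma_b$ of $\OO(b)$. The polynomial invariants of a compact linear group are finitely generated and separate its orbits. For a sufficiently large degree bound, the space $I_{ab}$ of $\OO(b)$-invariant polynomials of bounded degree on $\Sigma_b\oplus\operatorname{Hom}(\R^a,\R^b)$ therefore separates orbits. It carries an action of $\OO(a)$. Evaluation defines a nonzero polynomial message $\epsilon(s,A)\in I_{ab}^*\subseteq\bigoplus_{b'}I_{ab'}^*$ satisfying $g\epsilon(s,A)=\epsilon(s,Ag^{-1})$. With $\Delta$ the degree bound, put
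\[
 s_p^{t+1}=\Bigl(s_p^t,\ \sum_{q\sim p}\bigl(\epsilon(s_q^t,A_{qp})^{\otimes j}\bigr)_{0\leq j\leq\Delta}\Bigr).
\]
These power sums determine a multiset of at most $\Delta$ vectors \cite{rydh2007}, as in the simulator of \cite{baris2026}. Thus $s_{p'}^{t+1}=gs_p^{t+1}$ gives $s_{p'}^t=gs_p^t$, a bijection $\pi$, and isometries $h_q$ with $s_{\pi q}^t=h_qs_q^t$ and $A_{\pi q,p'}=h_qA_{qp}g^{-1}$. Induction gives $g\in\G_{t+1}(p,p')$.

The multiset of state orbits of this network determines the color histogram. Conversely, if two histograms agree, pair cells of equal color and choose a map in $\G_t$ for each pair. This gauge transformation makes the multisets of states equal in any equivariant network, so the readouts agree.
\end{proof}

\subsection{Reduction to a bound on exponents}

Write $G^\circ$ for the identity component of a compact Lie group $G$.

\begin{lemma}[From exponent to index]
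\label{lem:index}
Let $N\leq H\leq\OO(d)$ with $H$ closed. If $g^L\in N$ for all $g\in H$, then $[H:N]\leq L^dd!$.
\end{lemma}

\begin{proof}
The $L$th powers generate a normal subgroup $P\leq N$ of $H$. It contains $H^\circ$, because every element of $H^\circ$ lies in a torus. Hence $Q=H/P$ is finite, of exponent dividing $L$.

We use the standard fact that some finite subgroup $F\leq H$ meets every component. Indeed, the normalizer of a maximal torus $\mathbb T$ meets every component and is an extension of a finite group $W$ by $\mathbb T$. Its class in the cohomology group $H^2(W,\mathbb T)$ is killed by $|W|$. It therefore comes from the finite $|W|$-torsion subgroup of $\mathbb T$, and the corresponding extension is $F$.

Each Sylow subgroup of $Q$ is the image of a Sylow subgroup of $F$. Complex representations of groups of prime-power order are monomial. The latter Sylow subgroup thus has a normal diagonal subgroup, generated by at most $d$ elements, of index dividing $d!$. The image of this diagonal subgroup in $Q$ has order dividing $L^d$. Every Sylow order of $Q$ divides $L^dd!$, and so does $|Q|$.
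\end{proof}

For $A:V\to V'$ and a closed subgroup $N\leq\OO(V')$, define the closed subgroup
\[
 A^\sharp N=\{g\in\OO(V):hA=Ag\text{ for some }h\in N\}.
\]
Start with $N(p)=H_0(p)$, $L=1$, and $s=0$, and allow two moves.
\begin{itemize}
\item A \emph{cut} at $p$ along $q\sim p$ replaces $N(p)$ by $N(p)\cap A_{qp}^\sharp N(q)$, multiplies $L$ by $\lcm(1,\ldots,\deg p)$, and increases $s$ by one.
\item A \emph{trim} at $p$ multiplies $L$ by $[N(p):N(p)^\circ]$ and replaces $N(p)$ by $N(p)^\circ$.
\end{itemize}
The family is \emph{consistent} if $N(p)\subseteq A_{qp}^\sharp N(q)$ whenever $q\sim p$. By the Chebyshev bound $\lcm(1,\ldots,j)\leq4^j$, making at most $c$ cuts at each cell contributes at most $4cm$ to $\log_2L$.

\begin{lemma}[Reduction]
\label{lem:reduction}
If a sequence of moves reaches a consistent family, then refinement is stable by round $s+n(1+d^2+d\log_2L)$.
\end{lemma}

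\begin{proof}
We claim that throughout the sequence
\begin{equation}
\label{eq:power}
 g^L\in N(p)\qquad\text{for all }p\text{ and all }g\in H_s(p).
\end{equation}
This holds initially and is preserved by trims. For a cut at $p$ along $q$, take $g\in H_{s+1}(p)$ with its permutation $\pi$ of the neighbors, and put $e=\lcm(1,\ldots,\deg p)$. Then $\pi^e=1$. Composing \eqref{eq:compatible} $e$ times gives $h\in H_s(q)$ with $hA_{qp}=A_{qp}g^e$. Since $h^L\in N(q)$ and $g^L\in N(p)$, the element $g^{eL}$ belongs to the new group at $p$. At other cells the claim follows from $H_{s+1}\subseteq H_s$.

For a consistent family, induction with $\pi=1$ gives $N(p)\subseteq H_t(p)$ for every $t$. By \eqref{eq:power} and Lemma~\ref{lem:index}, each $H_t(p)$ decreases at most $d^2+d\log_2L$ times after round $s$. The color partition changes at most $n-1$ times. Every nonempty $\G_t(p,p')$ is a coset of $H_t(p)$, so a round that changes neither the groups nor the partition leaves $\G_t$ unchanged.
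\end{proof}

\subsection{Proof of stabilization}

Call a subgroup of $\OO(V)$ \emph{elementary} if it is the full stabilizer of a family of vectors and endomorphisms. Intersections of elementary groups are elementary. For such a group $N$, let $U(N)$ be its fixed subspace and let $\B(N)$ be its commutant, a unital $*$-algebra preserving $U(N)$. Together they determine $N$.

\begin{lemma}[Elementary groups]
\label{lem:elementary}
If $N$ is elementary, so is $A^\sharp N$. A chain of elementary subgroups of $\OO(d)$ has fewer than $3d$ strict steps.
\end{lemma}

\begin{proof}
Put $U=U(N)$ and $\B=\B(N)$. We show that $g\in A^\sharp N$ exactly when $g$ fixes $A^*U$ pointwise and commutes with $A^*\B A$. Necessity follows from $hA=Ag$ and $gA^*=A^*h$. For sufficiency, take $u\in U$, $b,b'\in\B$, and $v,v'\in V$. The conditions on $g$ give
\[
 \langle bAgv,b'Agv'\rangle=\langle bAv,b'Av'\rangle,\qquad
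 \langle u,bAgv\rangle=\langle u,bAv\rangle.
\]
The assignments $u\mapsto u$ and $bAv\mapsto bAgv$ therefore define an isometry $h$ of the span of $U$ and $\B AV$. It commutes with $\B$. Extend it by the identity on the orthogonal complement, which is also $\B$-invariant. Then $h\in N$ and $hA=Ag$.

For the chain bound, write $\B\otimes\CC\cong\bigoplus_i\operatorname{Mat}_{k_i}(\CC)$ and put $\kappa(\B)=\sum_i(2k_i-1)\leq2d-1$. A unital inclusion $\B\subseteq\B'$ has a multiplicity matrix $\Lambda$ with no zero row or column and with $k'_j=\sum_i\Lambda_{ij}k_i$. Hence
\[
 \kappa(\B')\geq\sum_{i,j}\Lambda_{ij}(2k_i-1)\geq\kappa(\B).
\]
Equality forces $\Lambda$ to be a permutation matrix, and then $\B=\B'$. Thus $\dim U+\kappa(\B)\in\{1,\ldots,3d-1\}$ increases whenever the group decreases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
For $r\leq2$, the groups $H_0(p)$ are elementary. Cut wherever consistency fails. By Lemma~\ref{lem:elementary}, this ends after at most $3d$ cuts per cell. We obtain $s\leq3dn$ and $\log_2L\leq12dm$, and Lemma~\ref{lem:reduction} gives the bound.
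\end{proof}

For the other parts, say that a closed group has \emph{type $(c,\delta)$}, where $\delta\geq2$, if it is the projection to the first matrix of a set of at most $c$ orthogonal matrix variables, each of size at most $d$, subject to polynomial equations of degree at most $\delta$. The groups $H_0(p)$ have type $(1,\max(r,2))$. If $N,N'$ have types $(c,\delta),(c',\delta)$, then $N\cap A^\sharp N'$ has type $(c+c',\delta)$.

A subset of $\R^a$ defined by equations of degree at most $\delta$ has at most $\delta(2\delta-1)^{a-1}$ components \cite{milnor1964}. A group of type $(c,\delta)$ therefore has at most
\begin{equation}
\label{eq:components}
 (2\delta)^{cd^2}
\end{equation}
components.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(c)]
Make cuts as long as some cut lowers a dimension. Chains of closed connected subgroups of $\operatorname{SU}(d)$, and hence of $\SO(d)$, have at most $2d-2$ strict steps \cite[Theorem~1]{burness2018}. Thus there are at most $2d$ cuts per cell, and $s\leq2dn$. The resulting groups have type $(2^s,\delta)$ with $\delta=\max(r,2)$.

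Since no cut lowers a dimension, $N(p)^\circ\subseteq A_{qp}^\sharp N(q)$ for all $q\sim p$. The subgroup $A_{qp}^\sharp(N(q)^\circ)$ is closed and has finite index in $A_{qp}^\sharp N(q)$, so it also contains $N(p)^\circ$. Trimming every cell therefore gives a consistent family. By \eqref{eq:components},
\[
 \log_2L\leq8dm+n4^{dn}d^2\log_2(2\delta).
\]
Apply Lemma~\ref{lem:reduction} and $m\leq n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Trim every cell initially. Then cut wherever consistency fails, and trim after each cut. Every cut lowers a dimension, so there are at most $\dim\SO(5)=10$ cuts per cell. It suffices to show that all groups encountered have a common type depending only on $r$. Equation~\eqref{eq:components} then gives $\log L=O_r(n+m)$, and Lemma~\ref{lem:reduction} applies.

Let $\mathcal X$ consist of the closed connected subgroups of $\SO(a)$, for $a\leq5$, that are not circles. They form finitely many conjugacy classes. Those of rank two contain a maximal torus and are determined by a set of roots. Those of rank one are images of $\operatorname{SU}(2)$, which has finitely many representations of dimension at most five. Compact linear groups are real algebraic, so the members of $\mathcal X$ have a common type.

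A circle in these dimensions rotates at most two planes, with coprime integer weights. Circles with bounded weights also have a common type. Conversely, suppose that $G$ has a given type and $G^\circ$ is a circle. The stabilizer in $G$ of a nonzero vector in a plane of weight $a\ne0$ is finite, has the same type, and has at least $|a|$ elements. Thus \eqref{eq:components} bounds the weights. We can therefore choose $W=W(r)\geq1$ bounding the weights of every circle of the form
\[
 H_0(p)^\circ\qquad\text{or}\qquad(X\cap A^\sharp X')^\circ\quad(X,X'\in\mathcal X,\ A\text{ arbitrary}).
\]

We show inductively that every circle produced by a trim has weights at most $W$. Suppose a cut and trim produce a circle $N'$. Write $A=A_{qp}$ and $G=(A^\sharp N(q))^\circ$, so that $N'=(N(p)\cap G)^\circ$. The dimension has dropped, so $N(p)\in\mathcal X$. If $N(q)$ or $G$ belongs to $\mathcal X$, the choice of $W$ applies. Otherwise both are circles and $N'=G$.

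The group $G$ preserves $\ker A$ and contains $\SO(\ker A)$. If $\dim\ker A\geq2$, it equals $\SO(\ker A)$ and has a single weight one. If $\dim\ker A\leq1$, it acts trivially on the kernel, so $hA=Ag$ determines $g\in G$ from $h$. The closed subgroup of elements $h\in N(q)$ occurring in this way is infinite, hence is all of $N(q)$. The action of $G$ on $(\ker A)^\perp$ is then a subrepresentation of $N(q)$, and its weights are at most $W$.

All trimmed groups thus have a common type, as do the groups obtained from them by one cut.
\end{proof}

\subsection{Diagrams and object comparison}

A \emph{diagram} is a finite directed multigraph, with loops allowed. Each node $v$ has a Euclidean space $V_v$, features, and its own label. Each arc carries a linear map. The arcs are partitioned into \emph{bundles}, and the arcs of a bundle have a common tail and a common head.

To obtain an input, replace each arc $B:V_u\to V_v$ by a path of three edges. Its five new cells have stalk $V_v$ and are labeled by their bundle and position. The restriction from $u$ to the first edge is $B$, and all other restrictions are identities. The result is a simple graph, in which different arcs of one bundle have the same labels.

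A \emph{certificate of length $T$} consists of sets $S_0(v)\supseteq\cdots\supseteq S_T(v)$ contained in $H_0(v)$ such that, for every $t<T$ and every bundle $(B_i:V_u\to V_v)_i$, the following hold.
\begin{itemize}
\item[(F)] For each $g\in S_{t+1}(u)$ there are a permutation $\pi$ and $h_i\in S_t(v)$ with $h_iB_i=B_{\pi i}g$.
\item[(B)] For each $h\in S_{t+1}(v)$ there are a permutation $\pi$ and $g_i\in S_t(u)$ with $hB_i=B_{\pi i}g_i$.
\end{itemize}
Since the sets decrease, it is sufficient to verify a condition with the same time on both sides. The \emph{transport} of a walk in the diagram is the product of its arc maps, with adjoints for backward steps.

\begin{lemma}[Realization]
\label{lem:diagram}
Every certificate satisfies $S_t(v)\subseteq H_t(v)$. The groups $H_\infty(v)$ satisfy \textup{(F)} and \textup{(B)}. If a walk from $u$ to $v$ has transport $P$ and $g\in H_\infty(u)$, then $hP=P'g$ for some $h\in H_\infty(v)$ and the transport $P'$ of a walk with the same bundles and directions.
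\end{lemma}

\begin{proof}
Let $\sigma_{i,j}$ be the new cell in position $j$ on arc $i$ of a bundle from $u$ to $v$. Put
\[
 S_t(i,i')=\{h\in S_t(v):hB_i=B_{i'}g\text{ for some }g\in S_t(u)\}.
\]
We prove the first claim together with $S_t(i,i')\subseteq\G_t(\sigma_{i,j},\sigma_{i',j})$ by induction. The case $t=0$ is immediate. At a new cell, match neighbors by position and use the maps $h,g$ from the definition. At a node, use (F) for outgoing bundles and (B) for incoming bundles. The maps required on adjacent cells lie in $S_t(i,\pi i)$, because $S_{t+1}\subseteq S_t$.

In the stable refinement, labels force the matching at a node to permute the arcs of each incident bundle. Subsequent matchings follow the two paths position by position, and the identity restrictions keep the isometry unchanged. This gives (F) and (B). Applying them successively along a walk proves the last claim.
\end{proof}

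The next lemma turns a long-lived symmetry into a pair of inputs.

\begin{lemma}[Twisted double]
\label{lem:double}
Suppose an input on a connected graph has $n$ cells, a vertex $v$ with a unique label, and an element $\gamma\in H_T(v)\setminus H_\infty(v)$. Then two inputs on a connected graph with $2n+1$ cells, differing in one restriction map, are not distinguished at round $T$ but are distinguished later.
\end{lemma}

\begin{proof}
Take two copies and add the copy number to every label. Join $v_1$ to $v_2$ by an edge $e$ with a new label and stalk $\F(v)$. The restriction from $v_1$ is the identity. The restriction from $v_2$ is the identity in the first input and $\gamma$ in the second. Primes denote cells of the second input.

For $t\leq T$, induction gives
\[
 \G_t(p,q)\subseteq\G_t(p_i,q_i')\quad(i=1,2),\qquad H_t(v)\subseteq\G_t(e,e').
\]
Only the new incidences need checking. A map $g$ at $v_1$ uses $g$ at $e$, and a map $g$ at $v_2$ uses $\gamma g$. A map $h$ at $e$ uses $h$ at $v_1$ and $\gamma^{-1}h$ at $v_2$. All of these lie in $H_t(v)$. Corresponding cells therefore have equal colors at round $T$.

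If the stable histograms agreed, there would be some $h\in\G_\infty(e,e')$. Then $h\in\G_\infty(v_1,v_1')$ and $\gamma^{-1}h\in\G_\infty(v_2,v_2')$. Every neighbor matching that involves $e$ pairs it with $e'$. Deleting this pair shows inductively that $\G_t(p_i,q_i')\subseteq\G_t(p,q)$ for all $t$. Hence $h$ and $\gamma^{-1}h$ belong to $H_\infty(v)$, a contradiction.
\end{proof}

\subsection{Proof of connected sharpness}

Complex spaces are viewed as real Euclidean spaces, and $\mu(M)$ denotes the group of $M$th roots of unity. A node is \emph{pinned} if its vector features form a basis, so that $H_0$ is trivial. A \emph{link} is a bundle with one arc, which identifies chosen coordinates of its tail with chosen coordinates of its head and vanishes on the other coordinates. For sets of diagonal maps, a link satisfies (F) and (B) whenever the two sets have the same restrictions to the identified coordinates.

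\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
\emph{Construction.} Put $M_0=M_0'=1$ and, for $j\geq1$,
\[
 M_j=2^{\lfloor j/2\rfloor+1}3^{\lceil j/2\rceil-1},\qquad
 M_j'=3^{\lfloor j/2\rfloor+1}2^{\lceil j/2\rceil-1}.
\]
In both sequences, successive ratios are $2$ or $3$. The only common value is $1$, while $M_j\mid M_{j+3}'$ and $M_j'\mid M_{j+3}$.

All nodes have space $\CC$. Form a ladder $u_0,\ldots,u_J$ with $u_0$ pinned. For $\nu_j=M_j/M_{j-1}$ and $\theta_j=\exp(2\pi\mathrm i/M_j)$, the bundle from $u_{j-1}$ to $u_j$ consists of the rotations $\theta_j^i$ with $0\leq i<\nu_j$. Form a second ladder $u_0',\ldots,u_J'$ from the sequence $M'_j$. Join their ends by a path $u_J=v_0,v_1,\ldots,v_J=u_J'$ of identity links. There are $3J+1$ nodes and at most $7J$ arcs, hence at most $38J+1$ cells.

\emph{Persistence.} For every integer $t$, let $a(t)=J-3\lfloor t/J\rfloor$. For $0\leq t\leq T=J\ell$, set
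\begin{gather*}
 S_t(u_j)=\mu(M_{\min(j,a(t))}),\qquad S_t(u_j')=\mu(M'_{\min(j,a(t))}),\\
 S_t(v_i)=\mu(M_{a(t-i)})\cap\mu(M'_{a(t-J+i)}).
\end{gather*}
The definitions agree at both ends of the path, because $a(t-J)=a(t)+3$. Since $a$ is nonincreasing, $S_{t+1}(v_i)\subseteq S_t(v_{i\pm1})$, which verifies the links.

For ladder bundle $j$, use equal times. If $j>a(t)$, the two groups agree and $\pi=1$ works. If $j\leq a(t)$, condition (F) holds with $h_i=g$. For (B), write $h=\theta_j^z$ and divide with remainder, $z+i=\nu_jz_i+\pi i$. Then $\pi$ is a permutation and $g_i=\theta_{j-1}^{z_i}$ works. Thus we have a certificate. Since $a(T)=1$, it gives $-1\in H_T(u_J)$.

\emph{Extinction.} Put $G_j=H_\infty(u_j)$. Applying Lemma~\ref{lem:diagram} to a walk down to the pinned node gives $G_j\subseteq\mu(M_j)$. We claim that either $G_j=G_{j-1}$ or $G_j=\mu(M_j)$. Abbreviate $\theta=\theta_j$ and $\nu=\nu_j$. Conditions (F) and (B) read
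\[
 g\theta^{\pi i-i}\in G_j\quad(g\in G_{j-1}),\qquad
 h\theta^{i-\pi i}\in G_{j-1}\quad(h\in G_j),
\]
with $\pi$ depending on $g$ or $h$. If $G_j\subseteq\langle\theta^\nu\rangle$, all these permutations are trivial, and $G_j=G_{j-1}$.

Otherwise take $h\in G_j\setminus\langle\theta^\nu\rangle$. Its permutation is a nontrivial cyclic shift, so $\pi i-i$ takes two values differing by $\nu$. Hence $\theta^\nu\in G_{j-1}$. Apply (F) to $g=\theta^\nu$. A permutation of two or three points has a fixed point or is a nontrivial cyclic shift, and either alternative gives $\theta^\nu\in G_j$. As $\nu$ is prime, $G_j=\mu(M_j)$.

It follows that $H_\infty(u_J)=\mu(M_j)$ for some $j$, and likewise $H_\infty(u_J')=\mu(M'_{j'})$ for some $j'$. The identity links make these groups equal, so both are trivial. Apply Lemma~\ref{lem:double} at $u_J$ with $\gamma=-1$. The resulting graph has degree at most six.
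\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
\emph{Construction.} Put $M=wb$. A \emph{register} over a space $E$ has nodes $\beta=1,\ldots,b$ with spaces
\[
 \bigoplus_{j=(\beta-1)w}^{\beta w}E_j,\qquad E_j=E.
\]
Consecutive nodes are linked along their common summand. Each node also has one bundle of loops. Every loop maps $E_{j-1}$ to $E_j$ within the node and vanishes on the last summand.

Let $\zeta_j=\exp(2\pi\mathrm i/2^j)$, $\rho_j=\diag(\zeta_j,\zeta_j^2)$, and $C_j=\langle\rho_j\rangle$. Thus $\rho_j^2=\rho_{j-1}$ and $|C_j|=2^j$. A \emph{counter} is a register over $\CC^2$ with two loops $B_0,B_1$ at each node, where $B_i$ maps $E_{j-1}$ to $E_j$ by $\rho_j^i$. A \emph{wire} is a register over $\CC$ with one loop at each node, using identity maps.

Take two counters and link their summands $E_M$. Link $E_0$ of the first to a pinned node with space $\CC^2$, and $E_0$ of the second to a node $o$ with space $\CC^2$. Finally, link the second coordinate of $o$ to $E_0$ of a wire, and $E_M$ of the wire to the first coordinate of $o$. There are $3b+2$ nodes and $8b+2$ arcs, hence $43b+12$ cells.

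\emph{Persistence.} For $Y\leq C_M$, consider at each counter node the group
\[
 S^Y=\Bigl\{\bigoplus_jy_j\rho_j^z:z\in\mathbb Z,\ y_j\in Y\Bigr\}.
\]
For $g=\bigoplus y_j\rho_j^z$ and $h=\bigoplus y_j'\rho_j^{z'}$, the equation $hB_i=B_{i'}g$ holds whenever
\[
 y_j'=y_{j-1}\quad\text{on all summands but the first},\qquad z'+i=2z+i'.
\]
For (F), choose $i'=i$ and $z'=2z$. For (B), choose $i'\equiv z'+i\pmod2$ and solve for $z$. Thus $S^Y$ satisfies both conditions for the loops. Its restriction to $E_j$ is $YC_j$, so it also satisfies them for the links within a counter.

Put $a(t)=M-\lfloor t/M\rfloor$ and $T=M^2-1$. At time $t\leq T$, use the trivial group at the pinned node, $Y=1$ in the first counter, $Y=C_{a(t)}$ in the second, and $S_t(o)=C_{a(t)}$. Both counters restrict to $C_M$ on $E_M$, and their restrictions to $E_0$ agree with the attached nodes.

At a wire node, use the product of the groups $\mu(2^{a(t+M-j)})$ on its summands $E_j$. A loop changes $j$ by one, so (F) and (B) follow from monotonicity of $a$. On $E_M$ the group is $\mu(2^{a(t)})$, and on $E_0$ it is $\mu(2^{a(t)-1})$. These are the two coordinate restrictions of $S_t(o)$. We have a certificate, and $\rho_1\in H_T(o)$.

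\emph{Extinction.} Let $g\in H_\infty(o)$. Walk from $o$ up the second counter and down the first, taking $w$ loops at each node, and end at the pinned node. All walks with these bundles and directions have transport in $C_M$. Lemma~\ref{lem:diagram} gives $g\in C_M$.

The backward walk through the wire has transport $P(z_1,z_2)=(0,z_1)$. Hence some $h\in H_\infty(o)$ satisfies $hP=Pg$. In coordinates, $g_1=h_2=h_1^2$, so $g=h^2$. Squaring is therefore surjective on the finite cyclic $2$-group $H_\infty(o)$, which must be trivial. Apply Lemma~\ref{lem:double} at $o$. The degree is again at most six.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
\emph{Construction.} Every node has a space $\CC^a$ and the matrix feature $\diag(\mathrm i,2\mathrm i,\ldots,a\mathrm i)$. Its stabilizer in $\OO(2a)$ is the diagonal unitary group. The additional trilinear form $\operatorname{Re}(x_iy_j\overline{z_l})$ imposes $g_l=g_ig_j$ on that group. These features have integer entries in real coordinates. All bundles will be links, so all cells receive distinct labels.

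Put $M=wb$. Level zero is a node with space $\CC^2$ and constraint $g_2=g_1^2$. Each level $j=1,\ldots,M$ is a copy of $\CC^3$. Group these levels into $b$ nodes, each the direct sum of $w$ consecutive levels. Identify the first and last coordinates of level $j-1$ with coordinates $(1,2)$ of level $j$, and separately with coordinates $(2,3)$. Between consecutive nodes these identifications are two links. Within a node, sum the identifications of each kind to obtain two loops.

Add a node $u$ with space $\CC^3$. Link the first and last coordinates of level $M$ to coordinates $(1,3)$ of $u$, and separately to coordinates $(2,3)$. Add a node $u'$ with space $\CC^3$ and constraint $g_2=g_1g_3$, and link coordinates $(1,2)$ of $u$ to those of $u'$. Finally, add a node $o$ with space $\CC^2$ and constraint $g_2=g_1^2$. Link coordinate $3$ of $u'$ to coordinate $1$ of $o$, and add a loop from coordinate $2$ to coordinate $1$ of $o$. There are $b+4$ nodes and $4b+5$ arcs, hence $21b+29$ cells.

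\emph{Persistence.} Let $e_j=2^{2^j}$, so that $e_j=e_{j-1}^2$. With $z$ ranging over the unit circle, put
\[
 Z_0=\{(z,z^2)\},\qquad Z_j=\{(z,z^{e_{j-1}},z^{e_j})\}\quad(j\geq1).
\]
At all times, use the product of the groups $Z_j$ over the levels of a node. Both relevant restrictions of $Z_j$ equal $\{(z,z^{e_{j-1}})\}$, because power maps of the circle are surjective. This verifies the links between levels.

For $t\leq T=2^M-1$, put $Y_t=\mu(e_M/2^t)$. With $y$ ranging over $Y_t$, set
\[
 S_t(u)=\{(z,yz,z^{e_M})\},\qquad
 S_t(u')=\{(z,yz,y)\},\qquad
 S_t(o)=\{(y,y^2)\}.
\]
Since $y^{e_M}=1$, the restrictions agree on every remaining link other than the loop at $o$. For that loop, each element of $Y_{t+1}$ has both its square and a square root in $Y_t$, giving (F) and (B). Hence $\diag(-1,1)\in H_T(o)$.

\emph{Extinction.} By (B) and induction on $j$, stable symmetries restrict to elements of $Z_j$ on level $j$. Every $g\in H_\infty(u)$ consequently satisfies $g_1^{e_M}=g_3=g_2^{e_M}$. The third coordinate at $u'$, and then the first coordinate at $o$, must lie in $\mu(e_M)$. Thus $H_\infty(o)$ is a finite cyclic $2$-group. Condition (B) for its loop makes squaring surjective, so it is trivial. Apply Lemma~\ref{lem:double} at $o$. The resulting graph has degree at most eight.
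\end{proof}

\subsection{Proof of the trichotomy and the depth separation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The disjoint union of two inputs has at most $2n$ cells and $2(k+1)n$ cover relations. For $d\geq2$, Theorem~\ref{thm:upper} gives all the upper bounds. For the quadratic lower bound, use Theorem~\ref{thm:lower}(a) when $2\leq d\leq7$, and part (b) with $w=\lfloor d/4\rfloor-1$ and $b=\lfloor(n-25)/86\rfloor$ when $d\geq8$. For the exponential lower bound, use part (c) with $w=\lfloor d/6\rfloor$ and $b=\lfloor(n-59)/42\rfloor$.

For $d=1$, every $H_0(p)$ has at most two elements. The groups and the partition together change fewer than $4n$ times. On constant rank-one sheaves with zero features, the colors are those of ordinary Hasse refinement. By \cite[Theorem~4.3]{baris2026}, the three-arm trees with arm lengths $(2t-1,2t+1,1)$ and $(2t,2t,1)$ are first distinguished at round $2t$. Each has $8t+3$ cells.
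\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
In the given frames, define the exposed coloring by
\[
 c_0(p)=(\lambda(p),d_p,x_p),\qquad
 c_{t+1}(p)=\left(c_t(p),\MSet{(c_t(q),A_{qp}):q\sim p}\right).
\]
It is itself an unconstrained network, and it determines the round-$t$ state of every network. On the union of any two inputs with at most $n$ cells, its partition is stable by round $2n$. Throughout this class, $c_{2n}(p)$ therefore determines $c_t(p)$ for every $t$. This proves the first claim.

Choose a pair attaining $D=D_{k,r}(n,d)$, and fix its label set and feature format. Consider the function that tests whether an input has the same round-$D$ histogram as the first member. Its minimum equivariant depth is $D$ by Proposition~\ref{prop:power}, and the first claim computes it in $2n$ unconstrained rounds.

For a four-channel network on graphs, we show that $g\in\G_{2t}(p,p')$ implies $s_{p'}^t=gs_p^t$. Let $g\in\G_{2t+2}(p,p')$. Each $h_u\in\G_{2t+1}(u,\pi u)$ supplies a matching of the neighbors of $u$, with maps in $\G_{2t}$. We may assume that it matches $p$ to $p'$ by $g$. Indeed, if it matches $p$ to $q'$ by $f_1$ and $q$ to $p'$ by $f_2$, then $f_1g^{-1}f_2$ satisfies \eqref{eq:compatible} for $q,q'$, and we exchange the two partners. On a simple graph, the cell $p$, its neighbors, and the peers reached along different paths are all distinct. All these isometries can thus be applied as one gauge transformation. The induction and the readout argument of Proposition~\ref{prop:power} now apply.
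\end{proof}

\section{Two Criteria for Linear Depth}
\label{app:linear}

The following conditions rule out the delay.

\begin{proposition}[Linear-depth criteria]
Consider an input with $n$ cells.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $r\leq2$ and the neighbors of each cell have distinct labels, refinement is stable by round $(3d+1)n$.
\item If the sheaf is constant, refinement is stable by round $2n$, for every $d$ and $r$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (a), the permutation associated with any $g\in H_{t+1}(p)$ is trivial. Cuts therefore preserve \eqref{eq:power} with $L=1$. After $s\leq3dn$ cuts the family is consistent, so $H_t(p)=N(p)$ for all $t\geq s$. Only the partition can change after that.

In (b), equation~\eqref{eq:compatible} forces $h_q=g$. Thus $g\in\G_t(p,p')$ exactly when $c_t(p')$ equals the exposed color of $p$ in a copy of the input whose features have all been transformed by $g$. For each $g$, this is ordinary color refinement on $2n$ cells.
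\end{proof}

Theorem~\ref{thm:lower}(c) shows that the assumption $r\leq2$ in the first criterion is necessary.

\end{document}
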